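\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PI}{(\mathrm{PI}_\alpha)}
\newcommand{\negl}{O^*(M^{-1/2})}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Maj}{Maj}

\title{Limits of Low-Degree Learning under the Pinned Poincar\'e Condition}
\author{Claude}
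\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chandrasekaran, Gaitonde, Moitra and Vasilyan showed that noise-stable functions have low-degree approximations under any distribution whose pinnings all have a constant spectral gap. For Ising models, they deduced that the low-degree algorithm learns halfspaces and constant-depth circuits almost as quickly as under the uniform distribution.

We show that these applications do not extend to the general setting. For every $\alpha<1$, we construct a distribution on $\{\pm1\}^n$ with gap at least $\alpha$ under every pinning, and with all conditional marginals $1/2\pm o(1)$, under which no polynomial of degree $n^{c(1-\alpha)}$ approximates \emph{majority} noticeably better than the zero polynomial does. A second distribution, with gap $1-n^{-\Omega(1)}$ and the optimal rate of stability decay, forces degree $n^{\Omega(1)}$ for a read-once formula of depth three. The main construction encodes a stochastic localization process in the coordinates, so that any pinning strong enough to expose a bottleneck also reveals enough information to remove it.
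\end{abstract}

\section{Introduction}

The low-degree algorithm \cite{LMN,KKMS} learns a class of functions, even agnostically, whenever its members are close to low-degree polynomials under the input distribution. For product distributions, such approximations come from Fourier analysis. Chandrasekaran, Gaitonde, Moitra and Vasilyan \cite{CGMV} recently gave a theory that needs no Fourier basis and rests instead on a robust form of rapid mixing.

\begin{quote}
\textbf{Pinned Poincar\'e condition $\PI$.} \emph{Whenever $\nu$ is obtained from $\mu$ by conditioning on feasible values of some coordinates, every function $f$ satisfies}
\[
\alpha\Var_\nu(f)\le\sum_{i\text{ free}}\E_\nu\big[\Var_\nu(f\mid X_{-i})\big].
\]
\end{quote}

Product distributions have the best possible constant, $\alpha=1$. The argument of \cite{CGMV} has two steps. The first shows that under $\PI$ alone, functions that are stable under resampling a random set of coordinates have low-degree approximations. Compared with product distributions, the degree is only raised to the power $1/\alpha$. The second step shows that the familiar concept classes are stable. It uses the Hubbard--Stratonovich transform, and so applies only to Ising models whose interaction matrix has bounded norm. This leaves a question:

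\begin{quote}\centering
\emph{Is the pinned Poincar\'e condition by itself enough for the low-degree algorithm\\ to learn halfspaces and constant-depth circuits?}
\end{quote}

Given the first step, one might expect a positive answer with a polynomial loss. We show that the answer is negative for the simplest halfspace, even if $\alpha$ is arbitrarily close to $1$ and every bit is almost unbiased given all the others. Write $\Maj(x)=\sgn(x_1+\dots+x_n)$, with $\sgn(0)=1$.

\begin{theorem}[Majority needs polynomial degree]\label{thm:maj}
There is an absolute constant $c>0$ such that for every $\alpha\in(0,1)$ and infinitely many $n$, there is an explicit distribution $\mu$ on $\{\pm1\}^n$ with these properties:
\begin{enumerate}
\item[(i)] $\mu$ satisfies $\PI$;
\item[(ii)] $|\Pr_\mu[X_i=1\mid X_{-i}=x_{-i}]-1/2|\le n^{-1/3}$ for all $i$ and $x$;
\item[(iii)] every polynomial $p$ of degree at most $n^{c(1-\alpha)}$ has $\E_\mu|\Maj-p|\ge1-o(1)$.
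\end{enumerate}
\end{theorem}

The zero polynomial has error $1$, so the error in (iii) is asymptotically the largest possible. For the Ising models of \cite{CGMV}, degree $\widetilde O(1/\varepsilon^2)$ gives error $\varepsilon$ in every dimension.

The theorem of Linial, Mansour and Nisan also fails. Here the distribution has hard constraints, as the hard-core model does, and its Poincar\'e constant tends to $1$ polynomially fast.

\begin{theorem}[$\mathsf{AC}^0$ needs polynomial degree]\label{thm:ac}
Each of the following holds for infinitely many $n$, for an explicit distribution $\mu$ on $\{\pm1\}^n$ that satisfies $\PI$ with $\alpha=1-n^{-1/14}$.
\begin{enumerate}
\item[(i)] A monotone read-once formula $f$ of depth three has $\E_\mu|f-p|\ge1/3$ whenever $\deg p\le n^{1/11}$.
\item[(ii)] A monotone read-once CNF $f$ has $\E_\mu|f-p|\ge n^{-1/4}$ whenever $\deg p\le n^{1/9}$.
\end{enumerate}
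\end{theorem}

These two distributions have $(c,1)$-decay, the strongest conclusion of the first step in \cite{CGMV}. So no improvement to that step can replace the second. Table~\ref{tab} summarizes the comparison. Since majority is also an intersection of halfspaces and a polynomial threshold function, every class in \cite[Table~1]{CGMV} is affected.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Class & Degree for the Ising models of \cite{CGMV} & Lower bound under $\PI$ alone\\
\midrule
Halfspaces & $\widetilde O(1/\varepsilon^2)$ & degree $n^{c(1-\alpha)}$ at error $1-o(1)$\\
Depth-three circuits & $\mathrm{polylog}(n/\varepsilon)$ & degree $n^{1/11}$ at error $1/3$\\
CNFs & $\mathrm{polylog}(n/\varepsilon)$ & degree $n^{1/9}$ at error $n^{-1/4}$\\
Monotone functions & $\widetilde O(\sqrt n/\varepsilon)$ & $\Omega(2^n/\sqrt n)$ samples at error $(1-\alpha)/8$\\
\bottomrule
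\end{tabular}
\caption{Upper and lower bounds. The last row is a simple observation (Proposition~\ref{prop:mono}).}\label{tab}
\end{table}

Theorem~\ref{thm:maj} also gives a $2^{n^{\Omega(1)}}$ lower bound for weak agnostic learning of halfspaces under $\PI$ by correlational statistical queries (Corollary~\ref{cor:csq}). Our bounds for halfspaces and circuits do not rule out algorithms that adapt their features to the input distribution. Our examples are not Ising models, so they contradict nothing in \cite{CGMV}. We leave open the case of CNFs at constant error, and whether the exponent in Theorem~\ref{thm:maj} must vanish as $\alpha\to1$.

\section{Technical Overview}

This section is informal, and the proofs use only its notation.

\medskip\noindent\textbf{Notation.}
Boolean functions take values in $\{\pm1\}$. We write $\chi_S=\prod_{i\in S}x_i$, and $\cP_D$ for the polynomials of degree less than $D$. The uniform distribution on the cube or subcube under discussion is $U$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\asymp$ is equality up to such constants.

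\subsection{Why is a hard distribution difficult to pin?}

Let $u$ be a rescaling of $\sum_ix_i$. Majority is hard to approximate if the law of $u$ has a narrow spike at zero on top of a broad background. The background prevents a polynomial from changing quickly, while the spike requires it to jump.

The obvious way to obtain such a law is to reweight the Hamming slices. But pinning can then restrict $u$ to a window of any width and apply an exponential tilt. A suitable tilt balances the spike against a distant part of the background, with a bottleneck between them. If the window is comparable to that distance, the Glauber dynamics moves $u$ too slowly to cross the bottleneck in constant time.

\subsection{Making every pinning reveal information}

We write the law of $u$ as a mixture of log-concave bumps with centers $t$. Given $t$, we also tilt the distribution by $e^{tv}$, where $v$ is a second statistic. Thus $v$ is a noisy observation of $t$. It is built from cosines of block sums, with geometrically spaced frequencies. As coordinates are pinned, the cosines freeze one at a time, and each frozen cosine contributes a Gaussian likelihood for $t$. In effect, pinning runs Eldan's stochastic localization \cite{Eldan,EM} on $t$.

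Suppose the frozen cosines have total precision $\tau$. Then $t$ has Poincar\'e constant about $A(\tau)/\tau$, where $A(\tau)$ measures the worst bottleneck at scale $\tau^{-1/2}$. Changing $t$ requires moving the unfrozen statistics. The sum $u$ and the high frequencies relax quickly and cost almost nothing to move. Only the cosine on the verge of freezing is costly. We give it variance $h\tau/A(\tau)$ for a small constant $h$, so the loss in the spectral gap is $O(h)$. Each pinning is analyzed in a single step, so losses from different scales do not multiply.

\subsection{From one dimension to polynomial degree}

The dimension is exponential in the number of cosines. For a polynomial bound we can therefore afford only $O(\log D)$ cosines, and $A$ must be bounded at most scales. We achieve this with a two-sided exponential background. It is log-concave, and under it a polynomial of degree $D$ resolves only a $1/\mathrm{polylog}(D)$ fraction of the width. The spike therefore needs to span few scales. Finally, $v$ oscillates too quickly for low-degree polynomials to detect it, so they see only the symmetric distribution.

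The circuit example is simpler. In a hard-core model on disjoint cliques, we reweight the number of empty cliques so that its law is nearly flat on a long interval starting at zero. A CNF tests whether this number is zero, and low-degree polynomials cannot.

\section{Further Related Work}

\noindent\textbf{Learning Beyond Product Distributions.}
Blais, O'Donnell and Wimmer \cite{BOW} transferred noise sensitivity bounds from the uniform distribution to all products, and \cite{CGMV} extended the transfer to Ising models. Feng, Yang, Yu and Zhang \cite{FYYZ} learn $\mathsf{AC}^0$ under locally sampleable graphical models. Chen, Chen and Zhang \cite{CCZ} prove product-like isoperimetric inequalities under a Dobrushin condition. All of these use more structure than $\PI$. We know of no earlier superconstant degree lower bound for halfspaces at constant error under $\PI$.

\medskip\noindent\textbf{Lower Bounds for Polynomial Regression.}
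With no assumption on the distribution, polynomial degree lower bounds are classical \cite{MP,Paturi}, and they hold for symmetric distributions \cite{FK}. Closest to us, Bun and Steinke \cite{BS} show that the sign function cannot be approximated under densities such as $\exp(-|x|^{0.99})$. Such densities satisfy no Poincar\'e inequality. Our one-dimensional step follows their strategy of playing a Markov-type inequality against the jump. Logarithmic Markov inequalities for exponential weights are due to Nevai and Totik \cite{NT}; see Bizeul and Klartag \cite{BK} for a complex-analytic treatment of this weight. We also use a variant of \v{S}palek's dual polynomial for OR \cite{Spalek}, and Sherstov's pattern matrix method \cite{Sherstov}.

\medskip\noindent\textbf{Spectral Gaps.}
We use a local criterion of Chen, Chen, Chen, Yin and Zhang \cite{CCCYZ}, with the Bochner-type proof of \cite{BCDP,KKO,GJM}. Chen and Wang \cite{CW} develop it further. Bounding a gap by conditioning on a coarse variable is also standard \cite{GOVW,BB}. What is new here is the construction that makes a hard distribution compatible with a gap near $1$ under every pinning.

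\section{Useful Definitions}

By linear programming duality,
\begin{equation}\label{eq:dual}
\min_{p\in\cP_D}\E_\mu|f-p|=\max\big\{\E_\mu[fg]:\ |g|\le1,\ \E_\mu[gp]=0\text{ for all }p\in\cP_D\big\}.
\end{equation}
The same holds for any subspace in place of $\cP_D$.

On a subcube, sums over $i$ run over the free coordinates. Let $\partial_if(x)=\frac12(f(x^{i\to+1})-f(x^{i\to-1}))$ and $\Gamma(f,g)=\sum_i\partial_if\,\partial_ig$. The Glauber Laplacian is $\cL_\nu f=\sum_i(f-\E_\nu[f\mid X_{-i}])$, and its Dirichlet form is $\cE_\nu(f,g)=\E_\nu[f\cL_\nu g]$. We abbreviate $\cE_\nu(f)=\cE_\nu(f,f)$. The \emph{gap} of $\nu$ is the largest $\alpha$ with $\alpha\Var_\nu\le\cE_\nu$. If $\nu\propto e^H$ and $m_i=\tanh(\partial_iH)$, then
\begin{equation}\label{eq:gen}
\cL_\nu f=\sum_i(x_i-m_i)\partial_if,\qquad \cE_\nu(f,g)=\sum_i\E_\nu[(1-m_i^2)\,\partial_if\,\partial_ig].
\end{equation}
In terms of Fourier coefficients on the subcube, put
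\[
\|f\|_{-1}^2=\sum_{S\neq\emptyset}\frac{|\hat f(S)|^2}{|S|},\qquad\text{so that}\qquad |\Cov_U(f,g)|\le\|f\|_{-1}\,\cE_U(g)^{1/2}.
\]

For the next lemma, identify a point with its set $I$ of $+1$ coordinates. For $I$ in the support of $\nu$ and distinct $i,j\notin I$, let
\[
\lambda_i=\nu(I+i)/\nu(I),\qquad \lambda_{ij}=\nu(I+i+j)/\nu(I),\qquad \lambda_{ii}=0.
\]

\begin{lemma}[Local criterion \cite{CCCYZ,GJM}]\label{lem:local}
Let $\nu$ have downward closed support. Suppose that for every $I$ in the support and every real vector $(c_i)_{i\notin I}$,
\begin{equation}\label{eq:local}
\sum_{i,j\notin I}(\lambda_i\lambda_j-\lambda_{ij})c_ic_j\ge(\kappa-1)\sum_{i\notin I}\lambda_ic_i^2 .
\end{equation}
Then $\nu$ and all its pinnings have gap at least $\kappa/(1+\max_{I,i}\lambda_i)$.
\end{lemma}

We recall the proof in Section~\ref{sec:deferred}.

\section{A Multiscale Distribution with a Gap under Every Pinning}\label{sec:gap}

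In this section we define the distribution of Theorem~\ref{thm:maj} and prove parts (i) and (ii).

\subsection{The Construction}

Let $\gamma=1-\alpha$ and $h=c_0\gamma$, where $c_0\le1/8$ is a small absolute constant. The constants $C$ in this section do not depend on $c_0$. Let $D$ be a large even integer; all asymptotics are as $D\to\infty$ with $\alpha$ fixed. Put
\[
r=e^{\sqrt{\log D}},\qquad R=D^3,\qquad A(\tau)=1+\min\{1,r\sqrt\tau\}\log r .
\]
Both $A(\tau)$ and $\tau/A(\tau)$ are nondecreasing. Define precisions $\tau_j$ and amplitudes $a_j>0$ by
\[
\tau_1=2,\qquad a_j^2=\frac{h\tau_j}{A(\tau_j)},\qquad \tau_{j+1}=\tau_j-a_j^2,
\]
and let $J$ be the first index with $\tau_{J+1}\le R^{-2}$. Then
\begin{equation}\label{eq:params}
a_j/2\le a_{j+1}\le a_j,\qquad \tau_{J+1}\ge R^{-2}/2,\qquad J\le Ch^{-1}\log D .
\end{equation}
The first two statements follow from $\tau_{j+1}\ge(1-h)\tau_j$ and monotonicity. For the third, $A\le2\log r$ always, so $\tau_j$ falls below $r^{-4}$ within $Ch^{-1}\log^2r=Ch^{-1}\log D$ steps. After that $A\le2$, and $Ch^{-1}\log R$ further steps suffice.

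Take $M$ blocks of $b=16^JD^4$ coordinates each, so $n=Mb$. Let $z_\ell$ be the sum of the coordinates in block $\ell$. With $\omega_j=\pi4^{-j}$, define
\[
W(z)=\sqrt2\sum_{j=1}^Ja_j\cos(\omega_jz),\qquad u(x)=\frac b{\sqrt M}\sum_{\ell=1}^Mz_\ell,\qquad v(x)=\frac1{\sqrt M}\sum_{\ell=1}^MW(z_\ell).
\]
Since $a_1\le1/2$, we have $|W|\le J$ and $|W'|\le1$. In particular $|\partial_iv|\le M^{-1/2}$. Finally, let
\[
w(t)=\sqrt{\frac{r^2+t^2}{1+t^2}},\qquad \rho(t)=w(t)\,e^{-|t|/(2r)-t^2},\qquad H_t=tv-\log\cosh(u-t),
\]
and define
\begin{equation}\label{eq:mu}
\mu(x)\ \propto\ \int_{-R}^R\rho(t)\,e^{H_t(x)}\,dt .
\end{equation}

We write $O^*(Q)$ for a quantity at most $b^CQ$ in absolute value, with $C$ absolute and independent of $M$. Only finitely many such estimates occur. We take $M=b^{C_0}$, with the absolute integer $C_0$ so large that every term $\negl$ below is at most $n^{-1/3}\le b^{-2}$. By \eqref{eq:params},
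\begin{equation}\label{eq:n}
\log n\le Ch^{-1}\log D .
\end{equation}

\begin{theorem}\label{thm:gap}
For large $D$, the distribution \eqref{eq:mu} satisfies $\PI$, and its conditional marginals are within $n^{-1/3}$ of $1/2$.
\end{theorem}

The proof uses one estimate for each ingredient: the components $e^{H_t}$, the statistic $v$, the dependence on $t$, and the weight $w$.

\subsection{Concave Potentials}

\begin{lemma}\label{lem:concave}
Let $\Phi:\R^2\to\R$ have all derivatives of orders one to three bounded by $O^*(1)$. Suppose $\Phi(u,v)-\theta v^2/2$ is concave, where $\theta\in\{0,1\}$. Then any pinning with $N$ free coordinates of the distribution proportional to $e^{\Phi(u(x),v(x))}$ has gap at least $1-2\theta N/M-\negl$.
\end{lemma}

\begin{proof}
Fix a point $I$ of the subcube. Adding $i$ moves $(u,v)$ by $\delta_i=2(\partial_iu,\partial_iv)=\negl$, so $\lambda_i=1+\negl$. For $i,j$ in different blocks the increments add, and Taylor's theorem gives
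\[
\frac{\lambda_{ij}}{\lambda_i\lambda_j}=1+\delta_i^\top\nabla^2\Phi\,\delta_j+O^*(M^{-3/2}),
\]
with the Hessian evaluated at the current point. For distinct $i,j$ in one block, this ratio is $1+\negl$. Hence
\[
\Big(1-\frac{\lambda_{ij}}{\lambda_i\lambda_j}\Big)_{i,j}=\mathrm{Id}-\big(\delta_i^\top\nabla^2\Phi\,\delta_j\big)_{i,j}+E,
\]
where $E$ is symmetric with absolute row sums at most $n\,O^*(M^{-3/2})+b\,\negl=\negl$. Since $\nabla^2\Phi\preceq\mathrm{diag}(0,\theta)$, the subtracted matrix has largest eigenvalue at most $4\theta\sum_i(\partial_iv)^2\le4\theta N/M$. Testing against $(\lambda_ic_i)$ gives \eqref{eq:local} with $\kappa=2-4\theta N/M-\negl$. Now apply Lemma~\ref{lem:local}.
\end{proof}

\subsection{One Scale at a Time}

The next lemma says that in every subcube, the slowly relaxing part of $v$ is small compared with the variance that has been frozen.

\begin{lemma}\label{lem:scale}
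For every subcube there is $\bar\tau\in[R^{-2}/2,2]$ such that
\[
\Var_U(v)\le2-\bar\tau/2\qquad\text{and}\qquad\|v\|_{-1}^2\le Ch\,\bar\tau/A(\bar\tau).
\]
\end{lemma}

\begin{proof}
First consider one block, with $k$ free coordinates and sum $z$. Let $j$ be the least index in $[J]$ with $k\le16^j$, or $j=J+1$ if there is none. Split $W=W_{\rm f}+W_{\rm s}$ into the fast terms, with index $i<j$, and the slow terms, with $j\le i\le J$. Either part may be empty. The slow part satisfies
\[
\Var_U(W_{\rm s})\le\cE_U(W_{\rm s})\le k\|W_{\rm s}'\|_\infty^2\le Ca_j^2 .
\]

For $i<j$ we have $k>16^{j-1}$ and $a_i\le2^{j-i}a_j$. Up to a phase, $e^{\ii\omega z}$ is the product of $\cos\omega+\ii x_m\sin\omega$ over the free coordinates $m$. So the level of its Fourier weight is distributed as $\mathrm{Bin}(k,\sin^2\omega)$. Using $1/l\le2/(l+1)$ for $l\ge1$, we get
\[
\|\cos(\omega_iz)\|_{-1}^2\le\frac2{(k+1)\sin^2\omega_i}\le C16^{i-j},\qquad\text{and hence}\qquad\|W_{\rm f}\|_{-1}\le Ca_j .
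\]
Also,
\begin{equation}\label{eq:char}
|\E_U\cos(\theta z)|\le|\cos\theta|^k\le e^{-k\theta^2/2}\qquad(|\theta|\le\pi/2).
\end{equation}
Expand $W_{\rm f}^2$ into cosines. The constant term is $\sum_{i<j}a_i^2=2-\tau_j$. For $i\le i'<j$, each nonzero frequency $\omega_i\pm\omega_{i'}$ lies in $[3\omega_i/4,\pi/2]$. Therefore
\[
\E_UW_{\rm f}^2\le2-\tau_j+4a_j^2\sum_{i\le i'<j}2^{j-i}2^{j-i'}\exp(-16^{j-1-i})\le2-\tau_j+Ca_j^2 .
\]
The covariance of the two parts is at most $\|W_{\rm f}\|_{-1}\cE_U(W_{\rm s})^{1/2}\le Ca_j^2$. Since $a_j^2\le h\tau_j$ and $c_0$ is small,
\[
\Var_U(W)\le2-\tau_j/2,\qquad\|W\|_{-1}^2\le Ca_j^2=Ch\,\tau_j/A(\tau_j).
\]

Now $\Var_U(v)$ and $\|v\|_{-1}^2$ are the averages of these two quantities over the blocks. Let $\bar\tau$ be the average of the corresponding values $\tau_j$. The monotonicity properties of $A$ give $\tau/A(\tau)\le(\tau+\bar\tau)/A(\bar\tau)$ for every $\tau>0$, and averaging finishes the proof.
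\end{proof}

\subsection{The Cost of Moving the Latent Variable}

Fix a subcube with $N$ free coordinates. Let $\nu_t\propto e^{H_t}$ on this subcube, and use the subscript $t$ for quantities under $\nu_t$. Put
\[
Z(t)=\E_Ue^{H_t},\qquad s=\cE_U(u)=b^2N/M .
\]

\begin{proposition}\label{prop:move}
If $s\ge1$, then for all $|t|\le R$ and all functions $f$,
\begin{align}
\Big(\frac d{dt}\E_tf\Big)^2&\le C\Big(\|v\|_{-1}^2+\frac1s+\negl\Big)\,\cE_t(f),\label{eq:move}\\
(\log Z)''(t)&\le\Var_U(v)+\negl.\label{eq:logZ}
\end{align}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:concave} with $\theta=0$, the gap of $\nu_t$ is at least $1-\negl$. Let $\xi=\tanh(u-t)$. Differentiation gives
\begin{equation}\label{eq:derivs}
\frac d{dt}\E_tf=\Cov_t(f,v+\xi),\qquad(\log Z)''=\Var_t(v+\xi)-\E_t[1-\xi^2].
\end{equation}
We will express $v+\xi$ approximately through $\cL_t$.

\emph{Step 1: gradients of additive functions concentrate.} Call $y$ \emph{additive} if $y=M^{-1/2}\sum_\ell y_\ell$, where $y_\ell=O^*(1)$ depends only on block $\ell$. Both $u$ and $v$ are additive. We claim that for additive $y,y'$,
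\begin{equation}\label{eq:conc}
\big\|\Gamma(y,y')-\cE_U(y,y')\big\|_{L^2(\nu_t)}=\negl .
\end{equation}
Indeed, $\Gamma(y,y')=M^{-1}\sum_\ell\Gamma(y_\ell,y'_\ell)$. Its discrete derivatives are $O^*(M^{-1})$, so its variance is $O^*(M^{-1})$ by the Poincar\'e inequality for $\nu_t$. Changing one block changes $H_t$ by $\negl$, so each block has density $1+\negl$ with respect to $U$. This controls the mean and proves \eqref{eq:conc}.

In \eqref{eq:gen} we have $m_i=t\,\partial_iv-\xi\,\partial_iu+O^*(M^{-1})=\negl$. Thus for additive $y,y'$,
\begin{align}
\cL_ty&=\cL_Uy-t\,\Gamma(v,y)+\xi\,\Gamma(u,y)+\negl,\label{eq:Lt}\\
\cE_t(y,y')&=\cE_U(y,y')+\negl.\label{eq:Et}
\end{align}

\emph{Step 2: an approximate Poisson equation.} Put
\[
\eta=\Cov_U(u,v),\qquad\beta=\frac{1-\eta}s,\qquad y=\cL_U^{-1}(v-\E_Uv)+\beta u .
\]
Since $|\eta|\le\sqrt s\,\|v\|_{-1}$, we have
\begin{equation}\label{eq:beta}
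\beta^2s\le2/s+2\|v\|_{-1}^2 .
\end{equation}
The function $y$ is additive. To see this, note that $\cL_U^{-1}$ acts blockwise, and that on a block
\[
|\cL_U^{-1}(W-\E_UW)|\le\int_0^\infty|e^{-\sigma\cL_U}W-\E_UW|\,d\sigma\le2b\|W\|_\infty,
\]
because some coordinate is still unrefreshed at time $\sigma$ with probability at most $be^{-\sigma}$.

Now $\cL_Uy$ equals $v+\beta u$ up to a constant, and $\cE_U(u,y)=\eta+\beta s=1$. By \eqref{eq:conc} and \eqref{eq:Lt}, $\cL_ty$ equals $v+\xi+\beta u$ up to a constant and an error of norm $\negl$ in $L^2(\nu_t)$. Hence, for every $f$,
\begin{equation}\label{eq:stein}
\Cov_t(f,v+\xi)=\cE_t(f,y)-\beta\Cov_t(f,u)+\negl\sqrt{\Var_tf}.
\end{equation}

\emph{Step 3: the two bounds.} We have
\[
\cE_t(y)\le2\|v\|_{-1}^2+2\beta^2s+\negl,\qquad\Var_tu\le s+\negl,\qquad\Var_tf\le2\cE_t(f).
\]
Applying Cauchy--Schwarz in \eqref{eq:stein} and using \eqref{eq:beta} proves \eqref{eq:move}.

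For \eqref{eq:logZ}, write $\approx$ for equality up to $\negl$. By \eqref{eq:Et}, $\cE_t(u,y)\approx1$ and $\cE_t(v,y)\approx\Var_U(v)+\beta\eta$. Since $\partial_i\xi=(1-\xi^2)\partial_iu+O^*(M^{-1})$, \eqref{eq:conc} gives
\[
\cE_t(\xi,y)\approx\E_t[(1-\xi^2)\Gamma(u,y)]\approx\E_t[1-\xi^2].
\]
Both $u$ and $v+\xi$ have variance $O^*(1)$, by the Poincar\'e inequality. Substituting each for $f$ in \eqref{eq:stein} yields
\begin{align*}
\Cov_t(u,v+\xi)&\approx1-\beta\Var_tu,\\
\Var_t(v+\xi)&\approx\Var_U(v)+\beta\eta+\E_t[1-\xi^2]-\beta(1-\beta\Var_tu).
\end{align*}
As $1-\eta=\beta s$, \eqref{eq:derivs} becomes $(\log Z)''\approx\Var_U(v)-\beta^2(s-\Var_tu)$. The bound on $\Var_tu$ proves \eqref{eq:logZ}.
\end{proof}

\subsection{Proof of the Pinned Poincar\'e Inequality}

The last ingredient explains the choice of $A$. Its proof is in Section~\ref{sec:deferred}.

\begin{lemma}\label{lem:hardy}
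Let $t$ have density proportional to $we^{-V}$ on $[-R,R]$, where $V$ is continuous and $V(t)-\tau t^2/2$ is convex for some $\tau>0$. Then every smooth $F$ satisfies
\[
\Var F(t)\le\frac{CA(\tau)}\tau\,\E[F'(t)^2].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Write the integral in \eqref{eq:mu} as $e^{\Phi(u,v)}$. The derivatives of $H_t$ in $(u,v)$ of orders one to three are at most $R$ in absolute value, so those of $\Phi$ are $O(R^3)=O^*(1)$. Thus flipping one coordinate changes $\Phi$ by $\negl$, which proves the claim about marginals. Now fix a pinning $\nu$ with $N$ free coordinates.

\emph{Case 1: $N\le\gamma M/4$.} A direct calculation gives $(\log w)''\le r^{-2}+1/8\le1$, so $\rho(t)e^{t^2/2}$ is log-concave. Therefore the integrand in
\[
e^{\Phi(u,v)-v^2/2}=\int_{-R}^R\rho(t)e^{t^2/2}\,e^{-(t-v)^2/2}\sech(u-t)\,dt
\]
is jointly log-concave in $(t,u,v)$. Marginals of log-concave functions are log-concave \cite{Prekopa}, so Lemma~\ref{lem:concave} applies with $\theta=1$. The gap is at least $1-\gamma/2-o(1)\ge\alpha$.

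\emph{Case 2: $N>\gamma M/4$.} Now $s\ge\gamma b^2/4$. The pinning $\nu$ is a mixture of the $\nu_t$, in which $t$ has density proportional to
\[
\rho Z=we^{-V},\qquad V(t)=|t|/(2r)+t^2-\log Z(t).
\]
Take $\bar\tau$ from Lemma~\ref{lem:scale}. By \eqref{eq:logZ} and $b^{-2}\le\bar\tau/4$, the function $V(t)-\bar\tau t^2/8$ is convex. Lemma~\ref{lem:hardy} with $\tau=\bar\tau/4$, followed by \eqref{eq:move}, gives
\[
\Var(\E_tf)\le\frac{CA(\bar\tau)}{\bar\tau}\Big(\frac{h\bar\tau}{A(\bar\tau)}+\frac1{\gamma b^2}\Big)\E[\cE_t(f)]=(Ch+o(1))\,\E[\cE_t(f)].
\]
Here we used $A(\bar\tau)/\bar\tau\le4R^2\log r=o(b^2)$. Also $\Var_tf\le(1+o(1))\cE_t(f)$ by Lemma~\ref{lem:concave}. Finally, $\E[\cE_t(f)]\le\cE_\nu(f)$, since conditioning on $t$ can only decrease an expected conditional variance. Altogether,
\[
\Var_\nu f=\E[\Var_tf]+\Var(\E_tf)\le(1+Ch+o(1))\,\cE_\nu(f).
\]
Choose $c_0$ so that $Ch\le\gamma/2$. For large $D$, the factor is at most $1+\gamma\le1/\alpha$. All estimates are uniform over pinnings.
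\end{proof}

\section{Inapproximability of Majority}

In this section $U$ is uniform on the whole cube. We compare $\mu$ with the symmetric distribution $\bar\mu$ obtained by averaging out $v$:
\[
\bar\mu(x)\propto q(u(x)),\qquad q(y)=\int_{-R}^R\bar\rho(t)\sech(y-t)\,dt,\qquad\bar\rho(t)=\rho(t)\,\E_Ue^{tv}.
\]
Using \eqref{eq:char} with $k=b$, both $\E_UW$ and $\E_UW^2-(2-\tau_{J+1})$ are $O(J^2e^{-D^4})$. Expand $M\log\E_Ue^{tW/\sqrt M}$ to second order in $t$. The remainder is $\negl$, so by \eqref{eq:n},
\begin{equation}\label{eq:prior}
\bar\rho(t)=(1+o(1))\,w(t)\,e^{-|t|/(2r)-\tau_{J+1}t^2/2}\asymp w(t)e^{-|t|/(2r)}
\end{equation}
uniformly for $|t|\le R$.

\subsection{The Symmetric Distribution}

We need a discrete Markov-type inequality for the exponential weight, proved in Section~\ref{sec:deferred}.

\begin{lemma}\label{lem:markov}
Let $D$ be large and even, and let $0<\delta\le1/D$. Every univariate polynomial $Q$ of degree less than $D$ satisfies
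\[
\max_{|y|\le1}|Q'(y)|\le C\log^2D\cdot\delta\sum_{y\in\delta\Z,\ |y|\le D^2}|Q(y)|e^{-|y|/2}.
\]
\end{lemma}

\begin{proposition}\label{prop:oned}
Every univariate polynomial $P$ of degree less than $D$ has $\E_{\bar\mu}|\sgn(u)-P(u)|\ge1-o(1)$.
\end{proposition}

\begin{proof}
The variable $u$ lies in $\delta\Z$, where $\delta=2b/\sqrt M\le b^{-2}$. Its law under $\bar\mu$ is proportional to $B(y)q(y)$, where $B(y)=\Pr_U[u=y]/\Pr_U[u=0]$. The function $B$ is even, and
\[
1\ge B(k\delta)=\binom n{n/2+k}\Big/\binom n{n/2}\ge1-2k^2/n .
\]
In particular $B(y)\ge1-y^2/(2b^3)\ge1/2$ for $|y|\le R$.

Since $w(t)\asymp1+r/(1+|t|)$, \eqref{eq:prior} gives $\int q\asymp\int\bar\rho\asymp r\log r$. It also gives $q(y)\ge c\,w(y)e^{-|y|/(2r)}$ for $|y|\le R$. As $|q'|\le q$, Riemann sums of $q$ are comparable to its integrals. The normalizing sum is therefore $\asymp r\log r/\delta$, and
\begin{equation}\label{eq:floor}
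\Pr_{\bar\mu}[u=y]\ge\frac{c\,\delta}{r\log r}\,e^{-|y|/(2r)}\qquad(y\in\delta\Z,\ |y|\le R).
\end{equation}
Let $L=\log^3D$. The integral of $\bar\rho$ over $|t|>r/(4L)$ is at most $Cr\log L$, and $\sech$ has exponential tails. Hence
\[
\Pr_{\bar\mu}[|u|>r/L]\le C\log L/\log r+Ce^{-r/(4L)}=o(1).
\]
Moreover $\Pr_{\bar\mu}[u=0]\le C\delta$, and $q(-y)=(1+o(1))q(y)$ by \eqref{eq:prior}. So each of $[-r/L,0)$ and $[0,r/L]$ has probability $1/2-o(1)$.

We may assume $\E_{\bar\mu}|P(u)|\le2$, since otherwise the error exceeds $1$. Apply Lemma~\ref{lem:markov} to $Q(y)=P(ry)$ with mesh $\delta/r$. Since $rD^2\le R$, \eqref{eq:floor} gives
\[
\max_{|y|\le1}|Q'(y)|\le C\log^2D\,\log r=o(L).
\]
Thus $P=P(0)+o(1)$ on $[-r/L,r/L]$. The claim follows from $|1-P(0)|+|1+P(0)|\ge2$.
\end{proof}

\subsection{Low-Degree Polynomials Cannot Detect the Cosines}

\begin{lemma}\label{lem:hide}
For every $g:\R\to[-1,1]$ and every $|S|<D$,
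\[
\big|\E_\mu[g(u)\chi_S]-\E_{\bar\mu}[g(u)\chi_S]\big|\le e^{-D^3}.
\]
\end{lemma}

\begin{proof}
Fix $|t|\le R$ and write
\[
\Delta_t=\frac{e^{tv}}{\E_Ue^{tv}}=\prod_\ell(1+G(z_\ell)),\qquad G=\frac{e^{tW/\sqrt M}}{\E_Ue^{tW/\sqrt M}}-1=\negl .
\]
Block sums are even and $G$ has period $2\cdot4^J$. So on the even integers,
\[
G(z)=\sum_{0\le k<4^J}G_ke^{\ii k\omega_Jz},\qquad\sum_k|G_k|\le4^J\|G\|_\infty\le1/4 .
\]
Let $S_\ell$ be the part of $S$ in block $\ell$, and let $\zeta=e^{-D^4}$. If $\theta$ has distance at least $\omega_J/2$ from $\pi\Z$, then
\begin{equation}\label{eq:far}
|\E_U[\chi_{S_\ell}e^{\ii\theta z_\ell}]|\le|\cos\theta|^{b-D}\le e^{-(b-D)\omega_J^2/8}\le\zeta .
\end{equation}
The same bound holds with no character. Together with $\E_UG=0$, it gives $|G_0|\le\zeta/4$.

Now compare $\E_U[\chi_Se^{\ii\theta\sum x_i}\Delta_t]$ with $\E_U[\chi_Se^{\ii\theta\sum x_i}]$. Each is a product of $M$ block factors of modulus at most $1$. If $|\theta|\le\omega_J/2$, then \eqref{eq:far} applies to $\theta+k\omega_J$ for $0<k<4^J$, so corresponding factors differ by at most $\zeta$. If $\omega_J/2<|\theta|\le\pi/2$, every factor has modulus at most $\zeta+1/4\le1/2$. In both cases the products differ by at most $\max\{M\zeta,2^{1-M}\}\le e^{-D^4/2}$. Fourier inversion on the even integers gives, for every $y$,
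\[
\big|\E_U[\chi_S\mathbf 1_{u=y}(\Delta_t-1)]\big|\le e^{-D^4/2}.
\]

With respect to $U$, the distributions $\mu$ and $\bar\mu$ have unnormalized densities $\int\bar\rho(t)\Delta_t\sech(u-t)\,dt$ and $q(u)$. Summing over the $n+1$ values of $u$, the integrals of $g(u)\chi_S$ against these densities differ by at most $(n+1)e^{-D^4/2}\int\bar\rho$. The case $g=1$, $S=\emptyset$ compares the normalizing constants. The event $u=0$ shows that $\E_Uq(u)\ge e^{-R}(n+1)^{-1}\int\bar\rho$. So after normalization the difference is at most $C(n+1)^2e^{R-D^4/2}\le e^{-D^3}$.
\end{proof}

To use this estimate we need a crude bound on coefficients.

\begin{lemma}\label{lem:coef}
Every $p\in\cP_D$ satisfies $\sum_S|\hat p(S)|\le(2n)^{D^2}\E_\mu|p|$.
\end{lemma}

\begin{proof}
Suppose $\deg p\le k$ and $|S|=k$. For every fixing of the coordinates outside $S$, we have $\hat p(S)=2^{-k}\sum_{x_S}p(x)\chi_S(x)$. Each value of $x_S$ has conditional probability at least $4^{-k}$ under $\mu$. Hence $|\hat p(S)|\le2^k\E_\mu|p|$, and the coefficients of degree $k$ have total size at most $(2n)^k\E_\mu|p|$. Removing them multiplies $\E_\mu|p|$ by at most $1+(2n)^k$. By induction, $\sum_S|\hat p(S)|\le\big(\prod_{k<D}(1+(2n)^k)-1\big)\E_\mu|p|$.
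\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maj}]
Parts (i) and (ii) are Theorem~\ref{thm:gap}. By Proposition~\ref{prop:oned} and duality, there is $g:\R\to[-1,1]$ such that $\E_{\bar\mu}[g(u)\sgn(u)]\ge1-o(1)$ and $\E_{\bar\mu}[g(u)u^k]=0$ for all $k<D$. Since $\bar\mu$ is symmetric, $\E_{\bar\mu}[\chi_S\mid u]$ is a polynomial in $u$ of degree at most $|S|$ \cite{MP}. So Lemma~\ref{lem:hide} gives
\[
|\E_\mu[g(u)\chi_S]|\le e^{-D^3}\quad(|S|<D),\qquad\E_\mu[g(u)\Maj]\ge1-o(1).
\]
Let $p\in\cP_D$. Again we may assume $\E_\mu|p|\le2$. By Lemma~\ref{lem:coef} and \eqref{eq:n},
\[
\E_\mu|\Maj-p|\ge\E_\mu[g(u)(\Maj-p)]\ge1-o(1)-2(2n)^{D^2}e^{-D^3}=1-o(1).
\]
Finally, \eqref{eq:n} gives $D>n^{c\gamma}$ for an absolute constant $c>0$.
\end{proof}

\section{Inapproximability of $\mathsf{AC}^0$}

We now prove Theorem~\ref{thm:ac}. The parameters here are independent of those in the previous two sections.

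Let $m$ be large and $K=\lceil m^{1/5}\rceil$. A \emph{gadget} has $m$ rows of $Km$ coordinates each. Its distribution is supported on the sets $I$ that meet each row at most once, and is given by
\[
\nu(I)\propto K^{-|I|}\,Y!,\qquad\text{where }Y=m-|I|\text{ is the number of empty rows.}
\]
The event $Y=0$ is computed by the monotone read-once CNF stating that every row contains a $+1$.

\begin{lemma}\label{lem:gadget}
Any product of gadgets satisfies $\PI$ with $\alpha=K/(K+1)$.
\end{lemma}

\begin{proof}
We check \eqref{eq:local} with $\kappa=1$. Pairs from different gadgets contribute zero, so consider one gadget. Only coordinates in empty rows contribute, and they have $\lambda_i=1/(KY)\le1/K$. For two coordinates in different empty rows, $\lambda_{ij}=1/(K^2Y(Y-1))$. Otherwise $\lambda_{ij}=0$. If $Y\le1$, the left side of \eqref{eq:local} is a square. If $Y\ge2$, let $s_1,\dots,s_Y$ be the sums of the $c_i$ over the empty rows. The left side equals
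\[
\frac{Y\sum_ks_k^2-(\sum_ks_k)^2}{K^2Y^2(Y-1)}\ge0 .\qedhere
\]
\end{proof}

Counting configurations shows that $\pi_k=\Pr[Y=k]$ satisfies $\pi_k=\pi_0\prod_{i<k}(1-i/m)$. The product lies between $1-k^2/(2m)$ and $e^{-k(k-1)/(2m)}$, so
\begin{equation}\label{eq:flat}
\pi_1=\pi_0\asymp m^{-1/2},\qquad\pi_k\ge\pi_0/2\quad(k\le\sqrt m).
\end{equation}
Let $L$ be a large integer constant and $d=\lfloor m^{1/4}/\sqrt L\rfloor$.

\begin{lemma}\label{lem:witness}
There is $\psi:\{0,\dots,m\}\to[-1,1]$ with $\psi(0)=1-O(1/L)$ and $\E|\psi(Y)|\le(2+O(1/L))\pi_0$, such that $\E_\nu[\psi(Y)p]=0$ whenever $\deg p\le d$.
\end{lemma}

\begin{proof}
Given $Y$, any $k$ coordinates in distinct rows all belong to $I$ with probability $(Km)^{-k}\binom{m-Y}k/\binom mk$. So $\E_\nu[p\mid Y]$ is a polynomial in $Y$ of degree at most $\deg p$.

Take the $d+2$ nodes $0,1,L,4L,\dots,d^2L$. The divided-difference weights $\sigma(y)\propto\prod_{y'\ne y}(y-y')^{-1}$ on these nodes annihilate polynomials of degree at most $d$. Normalize them by $\sigma(0)=1$. Then
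\[
|\sigma(1)|=\prod_{j=1}^d\frac{Lj^2}{Lj^2-1}=1+O(1/L),\qquad|\sigma(Lj^2)|=\frac2{Lj^2-1}\cdot\frac{(d!)^2}{(d-j)!\,(d+j)!}\le\frac2{Lj^2-1}.
\]
Set $\psi(y)=\pi_0\sigma(y)/(\pi_y|\sigma(1)|)$ on the nodes and $\psi=0$ elsewhere. The stated bounds follow from \eqref{eq:flat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ac}]
For (ii), use one gadget, so $n\asymp m^{2.2}$. Let $f=1$ exactly when $Y=0$. Since $\E\psi(Y)=0$, we have $\E[f\psi(Y)]=2\pi_0\psi(0)\ge n^{-1/4}$. Also $d\ge n^{1/9}$. Now apply \eqref{eq:dual}.

For (i), use $T=\lceil1/(2\pi_0)\rceil$ independent gadgets, so $n\asymp m^{2.7}$ and $d\ge n^{1/11}$. Let $f$ be the OR of their CNFs. Put $\phi(0)=0$ and $\phi(y)=1-|\psi(y)|$ for $y\ne0$, and define
\[
g=\sum_{i=1}^T\psi(Y_i)\prod_{j\ne i}\phi(Y_j).
\]
Pointwise, $|g|$ is at most the probability that exactly one of $T$ independent events with probabilities $|\psi(Y_i)|$ occurs. So $|g|\le1$. Conditioning on all gadgets but the $i$th shows that the $i$th summand is orthogonal to $\cP_{d+1}$. When $f=1$, that summand vanishes unless $Y_i=0$. Hence
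\[
\E[fg]=2\,\E[g\mathbf 1_{f=1}]=2T\pi_0\psi(0)\,(\E\phi(Y))^{T-1}\ge e^{-1}-O(1/L)-o(1)>1/3,
\]
where we used $\E\phi(Y)\ge1-(2+O(1/L))\pi_0$. Again apply \eqref{eq:dual}.

In both cases $1/(K+1)\le n^{-1/14}$ for large $m$, so Lemma~\ref{lem:gadget} gives the stated gap.
\end{proof}

\section{Consequences for Learning}

\noindent\textbf{Decay and noise sensitivity.}
Let $T_\rho$ keep each coordinate with probability $\rho$ and resample the others from their conditional law. Theorem~5.6 of \cite{CGMV} states that under $\PI$, every $g\perp\cP_k$ satisfies
\[
\langle g,T_\rho g\rangle_\mu\le\rho^{\alpha(e-1)k^\alpha/e^2}\,\|g\|_{2,\mu}^2 .
\]
In Theorem~\ref{thm:ac} we have $k^\alpha=(1-o(1))k$ for all $k\le n$, so the exponent is at least $k/5$. This is $(1/5,1)$-decay in their terminology.

Let $\mathrm{NS}_{\delta,\mu}(f)=(1-\langle f,T_{1-\delta}f\rangle_\mu)/2$. By their Theorem~6.1, the squared $L^2(\mu)$ distance from a Boolean $f$ to $\cP_k$ is at most $8\,\mathrm{NS}_{\delta,\mu}(f)+2(1-\delta)^{\alpha(e-1)k^\alpha/e^2}$. So in Theorem~\ref{thm:maj}, $\mathrm{NS}_{\delta,\mu}(\Maj)\ge1/8-o(1)$ already at $\delta=D^{-\alpha/2}$. Any transfer of noise sensitivity from the uniform distribution to all $\PI$ distributions must therefore lose a polynomial factor in the noise rate.

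\medskip\noindent\textbf{Agnostic learning.}
Apply \eqref{eq:dual} to majority under $\mu$, and draw a label $y\in\{\pm1\}$ with $\E[y\mid X]=g(X)$. This label agrees with $\Maj(X)$ with probability $1-o(1)$, yet it is independent of every set of fewer than $D$ coordinates. In particular, its least-squares fit in $\cP_D$ is zero.

Changing to another fixed family of bounded features does not help. A \emph{correlational statistical query} algorithm sees the data only through estimates of $\E[y\,\varphi(X)]$, up to a given tolerance, for functions $|\varphi|\le1$ of its choice.

\begin{corollary}\label{cor:csq}
Let $\alpha,n$ and $D>n^{c(1-\alpha)}$ be as in the proof of Theorem~\ref{thm:maj}. There is a random labeled distribution on $\{\pm1\}^{2n}$ whose marginal always satisfies (i) and (ii) of that theorem, and on which some halfspace always has error $o(1)$, with the following property. Any correlational statistical query algorithm making at most $2^{D/4}$ queries of tolerance $2^{-D/4}$ can be forced, with probability $1-o(1)$, to have error at least $1/2-2^{-D/4}$.
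\end{corollary}

\begin{proof}
We use the pattern matrix construction \cite{Sherstov}. Split the coordinates into $n$ pairs. Choose a set $V$ containing one random coordinate from each pair, and random signs $\sigma\in\{\pm1\}^V$. With $(X,y)$ as above, place $(\sigma_iX_i)$ on $V$ and independent uniform bits elsewhere. This preserves (ii), and it preserves (i) because the gap tensorizes. For a fixed $|\varphi|\le1$,
\[
\E[y\varphi]=\sum_{S\subseteq V,\ |S|\ge D}\hat\varphi(S)\,\chi_S(\sigma)\,\E_\mu[g\chi_S].
\]
The mean square of this quantity over $(V,\sigma)$ is at most $\sum_{|S|\ge D}2^{-|S|}\hat\varphi(S)^2\le2^{-D}$. So it exceeds $2^{-D/4}$ in absolute value with probability at most $2^{-D/2}$. Answer every query with $0$, treat the output hypothesis as one more query, and take a union bound.
\end{proof}

For monotone functions, the standard slice functions give a lower bound against all algorithms.

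\begin{proposition}\label{prop:mono}
For even $n$, the distribution $\mu(x)\propto\alpha^{|\sum_ix_i|/2}$ satisfies $\PI$. Any learner using at most $\frac12\binom n{n/2}$ examples has expected error at least $(1-\alpha)/8$ on some monotone function.
\end{proposition}

\begin{proof}
At each point, $\lambda_i=\lambda$ and $\lambda_{ij}=\lambda\lambda'$ for $i\ne j$, where $\alpha\le\lambda'\le\lambda\le1/\alpha$. The left side of \eqref{eq:local} is $\lambda(\lambda-\lambda')(\sum c_i)^2+\lambda\lambda'\sum c_i^2$. So we may take $\kappa=1+\alpha$, and the gap is at least $\alpha$.

The middle slice has mass at least $(1+2\sum_{k\ge1}\alpha^k)^{-1}\ge(1-\alpha)/2$. Every labeling of it extends to a monotone function. For a random labeling, the learner errs with probability $1/2$ at each unseen point, and at least half of the slice is unseen.
\end{proof}

\section{Deferred Proofs}\label{sec:deferred}

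\begin{proof}[Proof of Lemma~\ref{lem:local}]
Pinnings inherit the hypothesis, by taking $(c_i)$ supported on the free coordinates. So it suffices to treat $\nu$. Let $c_i(I)=f(I+i)-f(I)$, and consider the birth--death operator
\[
\mathcal Gf(I)=\sum_{i\in I}c_i(I-i)-\sum_{i\notin I}\lambda_ic_i(I).
\]
It is self-adjoint in $L^2(\nu)$, its quadratic form is $\mathcal D(f)=\E_\nu\sum_{i\notin I}\lambda_ic_i^2$, and its kernel consists of the constants. Put $d_{ij}=c_i(I+j)-c_i(I)=d_{ji}$. Expand $\E_\nu(\mathcal Gf)^2$ and reindex each term by the set with the removed elements deleted. This gives
\begin{align*}
\E_\nu(\mathcal Gf)^2&=\mathcal D(f)+\E_\nu\sum_{i,j\notin I}\Big(\lambda_{ij}\big[(c_i+d_{ij})(c_j+d_{ij})-2c_i(c_j+d_{ij})\big]+\lambda_i\lambda_jc_ic_j\Big)\\
&=\mathcal D(f)+\E_\nu\sum_{i,j\notin I}\Big(\lambda_{ij}d_{ij}^2+(\lambda_i\lambda_j-\lambda_{ij})c_ic_j\Big)\ \ge\ \kappa\,\mathcal D(f).
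\end{align*}
So the nonzero eigenvalues of $\mathcal G$ are at least $\kappa$, and $\mathcal D(f)\ge\kappa\Var_\nu f$. To finish, note that $\cE_\nu(f)=\E_\nu\sum_{i\notin I}\lambda_ic_i^2/(1+\lambda_i)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hardy}]
We first show that for any interval $I$ of length $l$ and any $z\in I$,
\begin{equation}\label{eq:A1}
\frac1{w(z)}\int_Iw\le C\min\{l+r\log r,\ l\log r\}.
\end{equation}
The first bound holds because $w\ge1$, $\int_{-r}^rw\le Cr\log r$, and $w\le\sqrt2$ outside $[-r,r]$. For the second there are three cases. If $|z|\ge2l$, then $w\le2w(z)$ on $I$. If $|z|<2l\le2$, then $w\le r\le3w(z)$. If $|z|<2l$ and $l>1$, then $lw(z)\ge r/3$, and we use $\int_Iw\le C(l+r\log r)$.

On $y\ge0$, the function $e^{-\tau y^2/4}$ is an average of indicators of intervals $[0,l]$ with mean length $\sqrt{\pi/\tau}$. So \eqref{eq:A1} gives
\[
\int_0^\infty\frac{w(z+y)}{w(z)}\,e^{-\tau y^2/4}\,dy\le\frac{CA(\tau)}{\sqrt\tau}.
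\]
Let $t_0$ minimize $V$ on $[-R,R]$, and let $p=we^{-V}$. For $t_0\le z\le x\le y\le R$, convexity gives
\[
V(y)-V(z)\ge\tau(y-z)^2/2\ge\tau(x-z)^2/4+\tau(y-z)^2/4 .
\]
Therefore
\[
B:=\sup_{x\ge t_0}\Big(\int_x^Rp\Big)\Big(\int_{t_0}^x\frac1p\Big)\le\sup_{x\ge t_0}\int_{t_0}^xe^{-\tau(x-z)^2/4}\,\frac{CA(\tau)}{\sqrt\tau}\,dz\le\frac{CA(\tau)}\tau .
\]
Muckenhoupt's form of Hardy's inequality \cite{Muck} states that $\int_{t_0}^R(F-F(t_0))^2p\le4B\int_{t_0}^R(F')^2p$. The same argument applies to the left of $t_0$. Add the two inequalities and use $\Var F\le\E(F-F(t_0))^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
Let $k(\zeta)=1-\tanh^D\zeta$. In the strip $|\mathrm{Im}\,\zeta|\le\pi/4$, we have $|\tanh\zeta|\le1$ and $|1-\tanh^2\zeta|\le4e^{-2|\mathrm{Re}\,\zeta|}$. Since $D$ is even, $|k(\zeta)|\le2\min\{1,De^{-2|\mathrm{Re}\,\zeta|}\}$ there. Define $K(y)=\frac1{2\pi}\int_\R k(\zeta)e^{\ii\zeta y}\,d\zeta$. Shifting the contour to the boundary of the strip gives
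\[
|K(y)|+|K'(y)|\le C\log^2D\cdot e^{-\pi|y|/4}.
\]
Since $k(\zeta)=1+O(\zeta^D)$ at the origin, $K$ has integral $1$ and vanishing moments of orders $1,\dots,D-1$. Thus $Q=K*Q$ and $Q'=K'*Q$ whenever $\deg Q<D$.

Write $\|Q\|=\int|Q(y)|e^{-|y|/2}\,dy$. As $\pi/4>1/2$, these identities give, with $\Lambda=C\log^2D$,
\begin{equation}\label{eq:mb}
\max_{|y|\le1}\big(|Q(y)|+|Q'(y)|\big)\le\Lambda\|Q\|,\qquad\|Q'\|\le\Lambda\|Q\| .
\end{equation}
It remains to compare $\|Q\|$ with the sum in the lemma. Iterating \eqref{eq:mb} gives $|Q^{(j)}(0)|\le\Lambda^{j+1}\|Q\|$, so $|Q(y)|\le e(\Lambda|y|)^D\|Q\|$ for $|y|\ge1$. For large $D$, the region $|y|>D^2-1$ therefore contributes at most $\|Q\|/4$ to $\|Q\|$. The function $|Q(y)|e^{-|y|/2}$ has total variation at most $2\Lambda\|Q\|$. So its Riemann sum over $|y|\le D^2$ with mesh $\delta$ is at least $(3/4-2\delta\Lambda)\|Q\|\ge\|Q\|/2$. Combining this with \eqref{eq:mb} proves the lemma.
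\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BB} R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276, 2019.
\bibitem{BK} P. Bizeul and B. Klartag. Polynomial approximation in $L^2$ of the double exponential via complex analysis. Preprint, 2025.
\bibitem{BOW} E. Blais, R. O'Donnell and K. Wimmer. Polynomial regression under arbitrary product distributions. \emph{Machine Learning} 80, 2010.
\bibitem{BCDP} A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.} 232, 2006.
\bibitem{BS} M. Bun and T. Steinke. Weighted polynomial approximations: limits for learning and pseudorandomness. arXiv:1412.2457, 2014.
\bibitem{CGMV} G. Chandrasekaran, J. Gaitonde, A. Moitra and A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.
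\bibitem{CCCYZ} X. Chen, Z. Chen, Z. Chen, Y. Yin and X. Zhang. Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406, 2025.
\bibitem{CCZ} Z. Chen, Z. Chen and X. Zhang. Discrete isoperimetric inequalities via curvature. arXiv:2609.24687, 2026.
\bibitem{CW} Z. Chen and S. Wang. High-dimensional ultra-log-concave distributions. arXiv:2609.23994, 2026.
\bibitem{EM} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68, 2022.
\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{FK} V. Feldman and P. Kothari. Agnostic learning of disjunctions on symmetric distributions. \emph{J. Mach. Learn. Res.} 16, 2015.
\bibitem{FYYZ} W. Feng, X. Yang, Y. Yu and Y. Zhang. Learning $\mathsf{AC}^0$ under locally sampleable graphical models. arXiv:2607.08303, 2026.
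\bibitem{GJM} A. G\"obel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins and L. Schiller. A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545, 2026.
\bibitem{GOVW} N. Grunewald, F. Otto, C. Villani and M. Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45, 2009.
\bibitem{KKMS} A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.} 37, 2008.
\bibitem{KKO} Y. Kondratiev, T. Kuna and N. Ohlerich. Spectral gap for Glauber type dynamics for a special class of potentials. \emph{Electron. J. Probab.} 18, 2013.
\bibitem{LMN} N. Linial, Y. Mansour and N. Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM} 40, 1993.
\bibitem{MP} M. Minsky and S. Papert. \emph{Perceptrons}. MIT Press, 1969.
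\bibitem{Muck} B. Muckenhoupt. Hardy's inequality with weights. \emph{Studia Math.} 44, 1972.
\bibitem{NT} P. Nevai and V. Totik. Weighted polynomial inequalities. \emph{Constr. Approx.} 2, 1986.
\bibitem{Paturi} R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. \emph{STOC}, 1992.
\bibitem{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem{Sherstov} A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{Spalek} R. \v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.
\end{thebibliography}

\end{document}
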